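# A DIAGONAL SPLITTING WITH UNIVERSAL SPECTRAL DECAY FOR SHIFTED STIELTJES PENCILS ON PLANAR AND MINOR-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a symmetric matrix of order $n$ with nonpositive off-diagonal entries and at most $p$ nonpositive eigenvalues, whose graph is planar or excludes a fixed minor. The shifted matrices $A-\sigma B$ of standard discrete membrane problems are of this kind. It is shown that there is a positive diagonal matrix $D$ such that $M=H+D$ is positive definite and the $j$th largest eigenvalue of $M^{-1}D$ is at most $Cp/j$. The constant depends only on the excluded minor, and not on $n$, the entries, or any eigenvalue gap. A converse of Cauchy's interlacing theorem follows: deleting $O(p\log(2n/p))$ rows and columns makes $H$ positive definite. Both bounds are sharp in order, and both fail on three-dimensional grids. Consequences for the outer and inner iterations of trace minimization are given. The matrix $D$ comes from a fixed point theorem; two computational versions are obtained at the cost of logarithmic factors.

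## 1. Introduction

This paper concerns the lower end of the spectrum $\lambda_1\le\cdots\le\lambda_n$ of the sparse pencil

$$Ax=\lambda Bx, \tag{1.1}$$

with $A$ and $B$ symmetric positive definite. We assume that the off-diagonal entries of $A$ are nonpositive and those of $B$ nonnegative. We also assume that the graph of their nonzeros is planar or, more generally, does not contain the complete graph $K_h$ as a minor. Such pencils come from the equation $-\operatorname{div}(a\nabla u)=\lambda bu$ in the plane, with arbitrary positive scalar coefficients. It may be discretized by five-point differences, or by linear elements on a nonobtuse triangulation with lumped or consistent mass. Plates and elasticity are not covered.

The standard iterative methods for (1.1) suffer when the eigenvalues cluster. The trace minimization algorithm of Sameh and Wisniewski [SaWi82], with a block of $s$ vectors, reduces the error in the $p$th eigenvector by the factor $\lambda_p/\lambda_{s+1}$. This can be close to one for nearly every $s$. Their remedy, developed further in [SaTo00], is to work with shifted matrices

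$$H=A-\sigma B .$$

The difficulty then moves into the inner conjugate gradient (CG) process.

One may precondition $H$ by $A$ or by $A+\sigma B$ [BaGT83], [ErVO04]. For a fixed differential operator this gives superlinear convergence of the kind studied in [Wint80]. The constants depend on the coefficients, however, since every $\lambda_j$ near $\sigma$ produces a small eigenvalue of the preconditioned matrix. Even on a tree there can be $n-2$ of these while only one $\lambda_j$ lies below $\sigma$. The nearly linear time solvers for M-matrices [AJSS19] tolerate rough coefficients, but apply only when $\sigma<\lambda_1$. Nested dissection [LiRT79] is unaffected by clusters, but takes order $n^{3/2}$ operations however few eigenvalues are wanted.

The question is whether one must pay for the eigenvalues just above the shift, or only for the $p$ eigenvalues below it. We show that only $p$ matters, once $H$ is split in the right way. There is a splitting

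$$A-\sigma B=M-D,\qquad \mu_j(M^{-1}D)\le C_h\,p/j\quad(j=1,\dots,n), \tag{1.2}$$

with $M$ positive definite and $D$ positive diagonal, where $\mu_j$ denotes the $j$th largest eigenvalue (Theorem 2.1). Thus the eigenvalues of the pencil $(M,D)$ grow at least linearly, as in Weyl's law for a uniform membrane, whatever the spectrum of $(A,B)$ may be. In particular, trace minimization for $(M,D)$ with a block of $O(p)$ vectors has convergence factor at most $1/2$ in its first $p$ columns.

A second result concerns constraints. Trace minimization imposes dense constraints $Y^TBd=0$, and $p$ well chosen ones raise the least eigenvalue to $\lambda_{p+1}$. We show that fixing

$$O\big(p\log(2n/p)\big) \tag{1.3}$$

single unknowns does the same (Theorem 2.7). Such constraints preserve both the sparsity and the signs of the pencil.

The closest earlier results are the eigenvalue bounds for minor-free graphs in [BiLR10], [KLPT11] and [LeOT14]. We use techniques from all three, and compare the results in § 4.

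A *Z-matrix* here is a symmetric matrix with nonpositive off-diagonal entries. A positive definite Z-matrix is a *Stieltjes matrix*; its inverse is entrywise nonnegative. The least eigenvalue of an irreducible Z-matrix is simple and has a positive eigenvector. The graph of $H$ has vertex set $V=\{1,\dots,n\}$ and an edge $vw$ when $v\ne w$ and $H_{vw}\neq0$. We write $H[\Omega]$ for the principal submatrix on $\Omega$, and $\succ,\succeq$ for the definite and semidefinite orders. An empty matrix counts as positive definite. The integer $h\ge3$ is fixed, and constants in $O(\cdot)$ may depend on it. Planar graphs have no $K_5$ minor.

Three known theorems will be needed.

**THEOREM 1.1** [KlPR93], [FaTa03]. *There is an integer $\beta=\beta(h)\geq 1$ with the following property. Let a connected graph with no $K_h$ minor have nonnegative edge lengths, with shortest path distance $d$, and nonnegative vertex weights. For every $\Delta>0$ there is a partition of the vertices into parts of $d$-diameter at most $\Delta$ in which the interior vertices carry at least half of the weight. A vertex is called interior if its part contains all vertices within distance $\Delta/\beta$ of it.*

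The usual statement gives a random partition in which each vertex is interior with probability at least $1/2$. The form above follows by averaging.

**THEOREM 1.2** [Made67]. *There is an integer $\delta=\delta(h)\geq 1$ such that every simple graph with $N$ vertices and more than $\delta N$ edges contains a subdivision of $K_h$ in which each edge is replaced by a path of at least three edges.*

This is Mader's theorem on subdivisions, applied to $K_h$ with every edge subdivided twice.

**THEOREM 1.3** [Kaku41]. *Let $\mathcal F$ assign to each point of a compact convex set in $\mathbb R^n$ a nonempty convex subset of that set. If the graph of $\mathcal F$ is closed, then $w\in\mathcal F(w)$ for some $w$.*

## 2. Construction of the splitting

Put $C_h=2^{26}\beta^4\delta^2$. No attempt is made to keep this constant small.

**THEOREM 2.1.** *Let $H$ be a Z-matrix of order $n$ whose graph has no $K_h$ minor, with at most $p$ nonpositive eigenvalues, $1\le p\le n$. There is a positive diagonal matrix $D$ such that $H+\frac12D\succ0$ and, with $M=H+D$,*

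$$\mu_j(M^{-1}D)\le\min\{2,\;C_h\,p/j\},\qquad j=1,\dots,n. \tag{2.1}$$

The proof rests on an isoperimetric inequality. In § 2.1 we show that a mass distribution satisfying it has the decay (2.1). In §§ 2.2 and 2.3 we show that a bound on the number of negative eigenvalues produces such a distribution. This distribution need not be the mass we started from, and in § 2.4 a fixed point argument reconciles the two.

### 2.1. Networks and area

A *network* is a connected graph $\mathcal G$ on $V$ with conductances $c_e>0$ on its edges and masses $\pi_v\ge0$, not all zero. Its Laplacian and mass matrix are given by

$$f^TLf=\sum_{vw\in\mathcal G}c_{vw}\,(f(v)-f(w))^2,\qquad \Pi=\operatorname{diag}(\pi_v).$$

We join every $v$ to an additional vertex $o$ by a *ground edge* of conductance $\pi_v$, and set $f(o)=0$ for all functions $f$. Let $E$ consist of the edges of $\mathcal G$ and the ground edges. With $|df(e)|=|f(v)-f(w)|$ for $e=vw$,

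$$f^T(L+\Pi)f=\sum_{e\in E}c_e|df(e)|^2 ,$$

and this form is positive definite. For $S\subseteq V$, let $\partial S$ be the set of edges in $E$ with exactly one end in $S$.

**DEFINITION.** A nonnegative measure $\nu$ on $V$ has *area at most $P$* if there are numbers $\omega_e\ge0$, $e\in E$, with $\sum_e\omega_e\le P$ and

$$\nu(S)\le\Big(\sum_{e\in\partial S}\sqrt{c_e\omega_e}\Big)^2\qquad\text{for all }S\subseteq V. \tag{2.2}$$

As in the plane, the measure of a set is bounded by the square of a perimeter. The right side of (2.2) is a nonnegative combination of the functions $\sqrt{\omega_e\omega_{e'}}$, so it is concave in $\omega$. Hence the measures of area at most $P$ form a convex set.

**LEMMA 2.2.** *If $\mathcal G$ has no $K_h$ minor and $\nu$ has area at most $P$, then*

$$\mu_j\big((L+\Pi)^{-1}\operatorname{diag}(\nu)\big)\le256\,\beta^2P/j,\qquad j=1,\dots,n.$$

*Proof.* Write $\|g\|_\nu^2=\sum_v\nu_vg(v)^2$. For $g\ge0$ we have $g=\int_0^\infty 1_{\{g>t\}}\,dt$. Minkowski's inequality and (2.2) give

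$$\|g\|_\nu\le\int_0^\infty\nu(\{g>t\})^{1/2}dt\le\sum_{e\in E}\sqrt{c_e\omega_e}\,|dg(e)|. \tag{2.3}$$

We apply this to pieces of the eigenvectors, localized as in [LeOT14].

Assume that the $j$th eigenvalue $\mu_j$ is positive. Choose eigenvectors $f_1,\dots,f_j$ for the $j$ largest eigenvalues, orthonormal with respect to $\nu$, and put $F=(f_1,\dots,f_j)$. Then

$$\sum_{e\in E}c_e\|dF(e)\|^2\le j/\mu_j .$$

Write $F(v)=r(v)u(v)$, where $r(v)\ge0$ and $u(v)$ is a unit vector. Give each edge $vw$ of $\mathcal G$ the length $\ell_{vw}=\|u(v)-u(w)\|$, so that

$$\|F(v)-F(w)\|^2=(r(v)-r(w))^2+r(v)r(w)\,\ell_{vw}^2. \tag{2.4}$$

Apply Theorem 1.1 with $\Delta=1$ and the weights $\nu_vr(v)^2$, whose sum is $j$. For each part $U$ put

$$\chi_U(v)=\min\{1,\beta\, d(v,V\setminus U)\},\qquad g_U=\chi_U\,r,$$

with $\chi_U=1$ if $U=V$. The function $\chi_U$ vanishes outside $U$ and equals one at the interior vertices of $U$. Hence $\sum_U\|g_U\|_\nu^2\ge j/2$.

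Fix $w\in U$. For $v\in U$ we have $\|u(v)-u(w)\|\le d(v,w)\le1$, so $u(v)^Tu(w)\ge1/2$. By orthonormality,

$$1=\sum_v\nu_v\,(F(v)^Tu(w))^2\ge\tfrac14\|g_U\|_\nu^2 .$$

Thus $\|g_U\|_\nu\le2$, and $\sum_U\|g_U\|_\nu\ge j/4$.

If $e=vw$ is an edge of $\mathcal G$ with $r(w)\le r(v)$, then (2.4) gives

$$|dg_U(e)|\le|r(v)-r(w)|+\beta\, r(w)\ell_{vw}\le2\beta\|dF(e)\|.$$

At most two parts contribute on each edge, so $\sum_U|dg_U(e)|\le4\beta\|dF(e)\|$. This also holds on a ground edge $ov$, where the sum is at most $r(v)$. Summing (2.3) over $U$ and using the Cauchy–Schwarz inequality, we obtain $j/4\le4\beta(Pj/\mu_j)^{1/2}$. □

### 2.2. Choice of a random path

Paths are simple and oriented, and may consist of one vertex. The next lemma uses the duality between edge lengths and flows of [BiLR10] and [KLPT11].

**LEMMA 2.3.** *Let $\mathcal G$ have no $K_h$ minor, let $\pi(V)=1$, and let $L-\Pi$ have at most $p$ negative eigenvalues, $p\geq1$. There is a random path in $\mathcal G$ whose first and last vertices have a joint law $q$ with*

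$$q(x,y)\le64p\,\pi_x\pi_y,\qquad \sum_yq(x,y)\le4\pi_x, \tag{2.5}$$

*and for which the probabilities $m_e$ of using the edges of $\mathcal G$ satisfy $\sum_em_e^2/c_e\le81\beta^2$.*

*Proof.* Let $\ell_e\ge0$ be any lengths with $\sum_ec_e\ell_e^2\le1$. We first find a random path satisfying (2.5) whose length is at most $9\beta$. Apply Theorem 1.1 with $\Delta=9\beta$ and the weights $\pi$. Call a part *light* if its interior vertices have mass less than $1/(16p)$, and *heavy* otherwise.

Suppose that the interior vertices of the light parts have total mass at least $1/4$. Merging light parts one at a time, we can form $2p$ disjoint unions $U_i$, each with interior mass between $1/(16p)$ and $1/(8p)$. Put

$$f_i(v)=\min\{1,\;d(v,V\setminus U_i)/9\}.$$

These functions have disjoint supports, and $f_i^T\Pi f_i\ge1/(16p)$. At most two of them vary along any edge, so $\sum_if_i^TLf_i\le2/81$. Consequently $p+1$ of them satisfy $f_i^TLf_i\le2/(81p)$. Every nonzero combination $f=\sum a_if_i$ of these $p+1$ has

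$$f^TLf\le2\sum a_i^2\,f_i^TLf_i\le\frac4{81p}\sum a_i^2<\frac1{16p}\sum a_i^2\le f^T\Pi f.$$

This contradicts the hypothesis on $L-\Pi$.

The heavy parts therefore have total mass $z\ge1/4$. Choose a heavy part $U$ with probability $\pi(U)/z$. Choose $x$ and $y$ independently from $\pi$ conditioned on $U$, and join them by a shortest path. Its length is at most $9\beta$. Also $q(x,y)=\pi_x\pi_y/(z\pi(U))$ for $x,y\in U$, which gives (2.5).

The laws of random paths satisfying (2.5) thus form a nonempty compact convex set. Choose one whose vector $m^*$ minimizes $\|m\|_*^2=\sum_em_e^2/c_e$. If $m^*\ne0$, take $\ell_e=m_e^*/(c_e\|m^*\|_*)$, so that $\sum c_e\ell_e^2=1$. By minimality, every law in the set has expected length $\sum m_e\ell_e\ge\|m^*\|_*$. The first part of the proof now shows that $\|m^*\|_*\le9\beta$. □

### 2.3. Choice of a measure of small area

Two independent copies of this path must meet fairly often, and we shall put mass where they meet. The following lemma is a form of an argument in [BiLR10]; for the use of a double subdivision see [KoLo24].

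**LEMMA 2.4.** *Let $\mathcal G$ have no $K_h$ minor, and let $x_1,\dots,x_N$ be vertices of $\mathcal G$, not necessarily distinct. Let $\Gamma$ be a simple graph on $\{1,\dots,N\}$, and assign to each of its edges $ij$ a path in $\mathcal G$ joining $x_i$ and $x_j$. If edges with no common end always have vertex-disjoint paths, then $\Gamma$ has at most $\delta N$ edges.*

*Proof.* Otherwise $\Gamma$ contains the subdivision of Theorem 1.2. For each of its $h$ branch vertices $i$, let $T_i$ be the union of the paths assigned to the subdivision edges at $i$. For branch vertices $i\neq j$, let $W_{ij}$ be the union of the paths assigned to the edges on the route from $i$ to $j$, other than the first and last.

All these sets are connected. By the hypothesis, the $T_i$ are pairwise disjoint, and so are the $W_{ij}$. Moreover, $W_{ij}$ meets $T_i$ and $T_j$ but no other $T_k$. It therefore contains a path from $T_i$ to $T_j$ whose inner vertices avoid every $T_k$. Contracting the $T_i$ and shortening these paths gives a $K_h$ minor. □

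**LEMMA 2.5.** *Let $\mathcal G$ have no $K_h$ minor, and let $L-\Pi$ have at most $p$ negative eigenvalues, $p\geq 1$. There is a measure $\nu$ with $\nu(V)=\pi(V)$ and area at most*

$$P=2^{16}\beta^2\delta^2p. \tag{2.6}$$

*Proof.* Multiplying $c$, $\pi$ and $\nu$ by a common factor changes nothing, so assume $\pi(V)=1$. Let $\mathcal Q$ be the law of the path in Lemma 2.3. Let $\alpha$ be the probability that two independent paths with this law share a vertex. We bound $\alpha$ by the sampling argument familiar from the crossing number inequality.

Put $b=64p$ and $N=4b\delta+1$, and draw $x_1,\dots,x_N$ independently from $\pi$. Given these, treat the pairs $i<j$ independently. Assign to $ij$ the path $\gamma$ from $x_i$ to $x_j$ with probability $\mathcal Q(\gamma)/(b\,\pi_{x_i}\pi_{x_j})$, and assign no path with the remaining probability. This is possible by (2.5). The pairs that receive a path form a graph $\Gamma$.

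Unconditionally, a pair receives $\gamma$ with probability $\mathcal Q(\gamma)/b$, and two disjoint pairs are independent. The expected number of edges of $\Gamma$ is

$$\xi=N(N-1)/(2b)=2\delta N\le514\,\delta^2p .$$

The expected number of pairs of edges that have no common end, but whose paths meet, is at most $\alpha\xi^2/2$. Remove one edge of each such pair and apply Lemma 2.4. Taking expectations gives $\xi-\alpha\xi^2/2\le\delta N=\xi/2$. Hence $\alpha\ge1/\xi$.

Now take two independent paths with law $\mathcal Q$, and condition on their meeting. Let $\nu$ be the law of the first vertex of the first path that lies on the second.

To bound its area, extend each path backwards from its first vertex $x$ along the ground edge $ox$. By (2.5), this edge is used with probability $m_{ox}\le4\pi_x$. Hence $\sum_{e\in E}m_e^2/c_e\le81\beta^2+4$, where $0/0$ is read as zero. An extended path that visits $S$ must use an edge of $\partial S$. By independence,

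$$\nu(S)\le\alpha^{-1}\Big(\sum_{e\in\partial S}m_e\Big)^2 .$$

Thus (2.2) holds with $\omega_e=\xi m_e^2/c_e$, and $\sum\omega_e\le514\cdot85\,\beta^2\delta^2p\le P$. □

### 2.4. Choice of $D$ as a fixed point

*Proof of Theorem 2.1.* It suffices to find a nonnegative diagonal $D$ with

$$H+\tfrac12D\succ0,\qquad \mu_j(M^{-1}D)\le C_hp/(2j)\quad\text{for all } j. \tag{2.7}$$

Indeed, the first condition gives $\mu_1<2$, and adding a small multiple of $I$ to $D$ then gives the theorem.

The second condition says that, for every $t>0$, at most $C_hp/(2t)$ eigenvalues are $t$ or larger. This count is additive over direct sums, and a positive definite summand may be given $D=0$. We may therefore assume that $H$ is irreducible and has exactly $p\ge1$ nonpositive eigenvalues.

Choose $\varepsilon>0$ so that $H_0=H-2\varepsilon I$ has exactly $p$ negative eigenvalues. With $P$ as in (2.6), put

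$$T=Pn^2\|H_0\|^2/\varepsilon. \tag{2.8}$$

In what follows, $X,\tilde X,W,\Phi$ are the diagonal matrices formed from the vectors $x,\tilde x,w,\phi$.

*The network of a diagonal.* For $x\in[0,T]^n$, let $\lambda(x)$ be the least eigenvalue of $H_0+X$, and define $\tilde x$ as follows.

- If $\lambda(x)\le0$, put $\tilde X=X-\lambda(x)I$.
- If $\lambda(x)\ge0$, put $\tilde X=tX$, where $t\in(0,1]$ is determined by $\lambda(tx)=0$.

In the second case $t$ exists and is unique, since $\lambda(0)<0$ and the positivity of the lowest eigenvector makes $\lambda(tx)$ strictly increasing in $t$. The two definitions agree when $\lambda(x)=0$.

The vector $\tilde x$ is nonnegative and nonzero, and it depends continuously on $x$. The matrix $H_0+\tilde X$ is positive semidefinite and has a unique positive unit null vector $\phi$, also continuous in $x$. Define a network on the graph of $H$ by

$$c_{vw}=-H_{vw}\phi_v\phi_w,\qquad \pi_v=\tilde x_v\phi_v^2 .$$

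The matrix $\Phi(H_0+\tilde X)\Phi$ has zero row sums, so it is the Laplacian $L$. Hence

$$L-\Pi=\Phi H_0\Phi,\qquad L+\Pi=\Phi(H_0+2\tilde X)\Phi. \tag{2.9}$$

By Sylvester's law of inertia, $L-\Pi$ has $p$ negative eigenvalues for every $x$.

*The fixed point.* Let $\mathcal W(x)$ be the set of $w\ge0$ for which the measure $\nu_v=w_v\phi_v^2$ has total mass $\pi(V)$ and area at most $P$ in this network. It is convex, and by Lemma 2.5 it is nonempty. The graph of $\mathcal W$ is closed, because the network is continuous in $x$ and the vectors $\omega$ in (2.2) range over a compact set.

On $[0,T]^n$ the entries of $\phi$ are bounded away from zero and $\pi(V)$ is bounded. All the sets $\mathcal W(x)$ therefore lie in one cube $[0,T']^n$. Apply Theorem 1.3 on that cube to $w\mapsto\mathcal W(\min\{w,T\})$, the minimum being taken entrywise. We obtain

$$w\in\mathcal W(x),\qquad x=\min\{w,T\}.$$

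*The effect of the truncation.* The equality $\nu(V)=\pi(V)$ means that $\phi^TW\phi=\phi^T\tilde X\phi$. Since $x\le w$,

$$\lambda(x)\le\phi^T(H_0+X)\phi\le\phi^T(H_0+\tilde X)\phi=0 .$$

Thus $\tilde X=X+\eta I$ with $\eta\ge0$. With $S=\{v:w_v>T\}$, we have

$$\eta=\phi^T(W-X)\phi\le\nu(S).$$

For $v\in S$,

$$T\phi_v\le\tilde x_v\phi_v=-(H_0\phi)_v\le\|H_0\| .$$

It follows that every edge at $v$, including its ground edge, has conductance at most $\|H_0\|^2/T$. There are at most $n^2$ edges. By (2.2), the Cauchy–Schwarz inequality and (2.8),

$$\eta\le\nu(S)\le P\sum_{e\in\partial S}c_e\le\varepsilon .$$

*Conclusion.* Put $D=2X$. Then

$$H+\tfrac12D=H_0+\tilde X+(2\varepsilon-\eta)I\succ0,\qquad M\succeq H_0+2\tilde X,\qquad D\preceq2W.$$

The Courant–Fischer theorem, (2.9) and Lemma 2.2 give

$$\mu_j(M^{-1}D)\le2\,\mu_j\big((L+\Pi)^{-1}\operatorname{diag}(\nu)\big)\le512\,\beta^2P/j=C_hp/(2j).$$

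This proves (2.7). □

If $\lambda_+$ is the least positive eigenvalue of $H$, we may take $\varepsilon=\lambda_+/3$. Then (2.8) also gives $\|D\|=O(n^3\|H\|^2/\lambda_+)$.

### 2.5. A converse of the interlacing theorem

If deleting $k$ rows and columns makes a symmetric matrix positive definite, then by Cauchy's theorem it has at most $k$ nonpositive eigenvalues. To reverse this implication, we turn $D$ into a set of deletions. The argument is a barrier method in the manner of [BaSS12]; see [Ravi16] for such methods applied to principal submatrices.

**LEMMA 2.6.** *Let $M\succ0$, let $D$ be nonnegative diagonal, and put $\tau=\operatorname{tr}(M^{-1}D)$. Then $M-D$ can be made positive definite by deleting at most $\lceil2\tau\rceil$ rows and the same columns.*

*Proof.* We maintain $\Omega\subseteq V$ and $t\ge0$ such that $(M-tD)[\Omega]\succ0$ and

$$R=D[\Omega]^{1/2}\,\big((M-tD)[\Omega]\big)^{-1}D[\Omega]^{1/2}$$

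has trace at most $\tau$. Initially $\Omega=V$ and $t=0$. If $R=0$, then $D[\Omega]=0$ and we are done.

Otherwise choose $v$ with $R_{vv}>0$ so as to maximize $(R^2)_{vv}/R_{vv}$. The maximum is at least $\operatorname{tr}(R^2)/\tau$. Deleting $v$ replaces $R$, apart from a zero row and column, by

$$R_1=R-Re_ve_v^TR/R_{vv}.$$

Here $0\preceq R_1\preceq R$ and $\operatorname{tr}R_1\le\operatorname{tr}R-\operatorname{tr}(R^2)/\tau$.

Now increase $t$ by $\zeta=1/(2\tau)$. Since $\zeta\|R_1\|\le1/2$, definiteness is preserved. The new matrix is $R_1(I-\zeta R_1)^{-1}$, and its trace is at most

$$\operatorname{tr}R_1+2\zeta\operatorname{tr}(R_1^2)\le\operatorname{tr}R .$$

After $\lceil2\tau\rceil$ steps we have $t\ge1$, and hence $(M-D)[\Omega]\succ0$. □

**THEOREM 2.7.** (i) *Under the hypotheses of Theorem 2.1, there is a set $S$ of $O(p\log(2n/p))$ indices such that $H[V\setminus S]\succ0$.*

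(ii) *Let the pencil (1.1) satisfy the sign and minor assumptions of § 1. There is one ordering of the unknowns such that, for every $1\le p<n$, deleting the first $O(p\log(2n/p))$ of them leaves a pencil with no eigenvalue below $\lambda_{p+1}$.*

*Proof.* By (2.1), $\operatorname{tr}(M^{-1}D)\le2p+C_hp\ln(n/p)$. Lemma 2.6 now gives (i).

For $0<\sigma<\lambda_{p+1}$, the matrix $A-\sigma B$ satisfies the hypotheses of (i). Let $\sigma$ increase to $\lambda_{p+1}$. Since $V$ has finitely many subsets, some set $S_p$ of the stated size leaves $A-\lambda_{p+1}B$ positive semidefinite. Every set containing $S_p$ does so too.

List the elements of $S_1,S_2,S_4,\dots$ in turn, and then the remaining indices. If $p>n/2$, all unknowns may be deleted. Otherwise choose $i$ with $p\le2^i<2p$, and observe that

$$\sum_{l=0}^i2^l\ln(2n/2^l)\le8p\ln(2n/p).\qquad\square$$

## 3. Computational aspects

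We first describe what the splitting does for trace minimization, and then give two substitutes for the fixed point argument. Exact arithmetic is assumed.

**THEOREM 3.1.** *Let (1.1) satisfy the assumptions of § 1 and have exactly $p\ge1$ eigenvalues in $(0,\sigma]$. Let $H=A-\sigma B=M-D$ be the splitting of Theorem 2.1, and put $a=2C_hp$.*

(i) *The eigenvalues $\theta_1\le\cdots\le\theta_n$ of $Mx=\theta Dx$ satisfy*

$$\theta_p/\theta_{s+1}\le C_hp/(s+1),\qquad p\le s<n .$$

*Exactly $p$ of them are at most one. On the span of their eigenvectors, all Ritz values of (1.1) are at most $\sigma$. If $a<n$, then $\frac12M\preceq H\preceq M$ on the $M$-orthogonal complement of the first $a$ eigenvectors.*

(ii) *Let $Q^THQ$ be nonsingular, and let $\kappa$ be the ratio of the largest to the smallest modulus among the eigenvalues of $(Q^TMQ)^{-1}Q^THQ$. Then $k\geq1$ steps of MINRES for $Q^THQ$, preconditioned by $Q^TMQ$, multiply the $(Q^TMQ)^{-1}$-norm of the residual by at most*

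$$(1+\kappa)^a\,(ea/k)^k. \tag{3.1}$$

*If $Q^THQ\succ0$, the same bound holds for the energy norm of the error in preconditioned CG.*

*Proof.* We have $\theta_j=1/\mu_j$. In an $M$-orthonormal eigenvector basis, the form $H$ is diagonal with entries $1-\mu_j$. Part (i) follows from Sylvester's law and (2.1).

Let $t_1\le t_2\le\cdots$ be the eigenvalues in (ii). By the Courant–Fischer theorem, $1-a/(2j)\le t_j\le1$. We may assume that there are more than $k$ of them, since otherwise both methods have terminated. Consider the residual polynomial $\prod_{j\le k}(1-t/t_j)$, which vanishes at $t_1,\dots,t_k$.

At any later eigenvalue, a factor with $j\ge a$ has modulus at most $(1-t_j)/t_j\le a/j$. A factor with $j<a$ has modulus at most $1+\kappa\le(1+\kappa)a/j$. The product is at most $(1+\kappa)^aa^k/k!$. Both methods are optimal over residual polynomials in the stated norms, so (3.1) follows. □

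The ratio in (i) is the convergence factor of trace minimization for the pencil $(M,D)$ with block size $s$. The limit of its first $p$ columns is in general not an eigenspace of (1.1). It is a subspace of the largest possible dimension on which $A-\sigma B$ is negative semidefinite, and its dimension is the number of eigenvalues up to $\sigma$.

In (ii), let the columns of $Q$ be a basis of $\{d:Y^TBd=0\}$. Then $Q^THQ$ is the matrix of the shifted inner problem of [SaWi82]. By (3.1), accuracy $\epsilon$ is reached in $O(p\log(1+\kappa)+\log(1/\epsilon))$ steps. The condition number enters through its logarithm instead of its square root. The preconditioner requires a Stieltjes solve and a correction of rank $s$, since

$$Q(Q^TMQ)^{-1}Q^T=M^{-1}-M^{-1}BY(Y^TBM^{-1}BY)^{-1}Y^TBM^{-1}.$$

We do not have an efficient algorithm for a diagonal satisfying (2.1) itself. A weaker bound, still independent of $n$, can be reached by local minimization. Consider

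$$\Psi(D)=\ln\det(H+D)+\operatorname{tr}\big((H+D)^{-1}H\big)$$

on the convex set $\mathcal D$ of nonnegative diagonal matrices with $H+\frac12D\succeq0$. Call $D$ *stationary* if the derivative of $\Psi$ at $D$ towards every point of $\mathcal D$ is nonnegative.

**THEOREM 3.2.** *Let $H$ be an irreducible Z-matrix with $p\ge1$ negative eigenvalues, whose graph has no $K_h$ minor. At every stationary point, $M=H+D$ satisfies*

$$\sum_j\mu_j(M^{-1}D)^2\le C_hp\,\big(5+4\ln(C_hp)\big).$$

*In particular, only $O(p\log 2p)$ of the $\mu_j$ exceed $1/2$. If no principal minor of $H$ vanishes, then $\Psi$ attains its minimum on $\mathcal D$.*

*Proof.* Every $D\in\mathcal D$ is nonzero, and the null space of $H+\frac12D$ is trivial or spanned by a positive vector. Hence $M\succ0$, and $\mu_j\le2$. With $G=M^{-1}$, the derivative of $\Psi$ in a diagonal direction $Z$ is $\operatorname{tr}(GDGZ)$.

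At a stationary point $H+\frac12D$ is singular, for otherwise we could move in the direction $-D$. Let $\phi>0$ be its null vector. Form the network of § 2.4 with $H$ and $\frac12D$ in place of $H_0$ and $\tilde X$. Lemmas 2.5 and 2.2 give a nonnegative diagonal $W$ with

$$\phi^TW\phi=\tfrac12\phi^TD\phi,\qquad \mu_j(GW)\le b/(4j),\qquad b=C_hp.$$

For small $t>0$ the matrix $D_t=D+t(4W-D)$ belongs to $\mathcal D$. Indeed, the least eigenvalue of $H+\frac12D_t$ has derivative $\frac12\phi^TD\phi/\phi^T\phi>0$ at $t=0$. Stationarity and von Neumann's trace inequality now give

$$\sum_j\mu_j^2=\operatorname{tr}(GDGD)\le4\operatorname{tr}(GDGW)\le\sum_j\mu_j\,b/j .$$

The terms with $j\le b$ contribute at most $2b(1+\ln b)$. By the inequality $\mu_jb/j\le(\mu_j^2+b^2/j^2)/2$, the others contribute at most $\frac12\sum\mu_j^2+b/2$. This proves the bound.

For the last assertion, take an unbounded sequence in $\mathcal D$. Along a subsequence, some diagonal entries tend to infinity and the others, indexed by $\Omega$, converge to a matrix $D_\infty$. Both $H[\Omega]+\frac12D_\infty$ and $D_\infty$ are positive semidefinite. A null vector of $H[\Omega]+D_\infty$ would be annihilated by both, and so by the nonsingular matrix $H[\Omega]$. Hence $H[\Omega]+D_\infty\succ0$ and $\det M\to\infty$. Since $|\operatorname{tr}(GH)|\le n$, the sublevel sets of $\Psi$ are compact. □

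The set of Theorem 2.7 can be found quickly if it is allowed to grow by logarithmic factors. We delete indices greedily so as to reduce the trace of a power of the resolvent. A similar rule for powers of an adjacency matrix appears in [SAPV15].

**THEOREM 3.3.** *Let $H$ satisfy the hypotheses of Theorem 2.1, with $n\ge2$ and $\|H\|\le1$, and let $p$ and $0<\epsilon<1$ be given. A randomized algorithm finds, with probability at least $1-1/n$, a set $S$ with*

$$H[V\setminus S]+\epsilon I\succ0,\qquad |S|=O\big(p\log^2n\,\log(2/\epsilon)\big).$$

*For each element of $S$ it solves $O(\log^2n)$ Stieltjes systems, on subgraphs of the graph of $H$ and with condition number $O(1/\epsilon)$, and performs $O(n\log^2n)$ other operations.*

*Proof.* Let $S^*$ be the set of Theorem 2.7(i), and let $k=O(p\log n)$ be the bound on its size. Let $q$ be the least odd integer with $q\ge\log_2n$, and write $\|G\|_q=(\operatorname{tr}G^q)^{1/q}$. We maintain a set $\Omega$ and a shift $t>0$ with

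$$G=(H[\Omega]+tI)^{-1}\succ0,\qquad t\|G\|_q\le8. \tag{3.2}$$

This holds initially with $\Omega=V$ and $t=2$. Define the score of $v\in\Omega$ as $s_v=(G^{q+1})_{vv}/G_{vv}$. One round consists of two steps:

(a) Repeat $4kq$ times: delete from $\Omega$ an index whose score is at least half the largest score.

(b) Replace $t$ by $7t/8$.

We stop when $t\le\epsilon$ or $\Omega$ is empty. There are $O(\log(2/\epsilon))$ rounds, which gives the bound on $|S|$.

To verify (3.2), pad all inverses with zeros. Deleting $v$ replaces $G$ by $G_1=G-Ge_ve_v^TG/G_{vv}$, and $0\le G_1\le G$ entrywise. Hence

$$\operatorname{tr}G_1^q\le\operatorname{tr}(G^{q-1}G_1)=\operatorname{tr}G^q-s_v .$$

Deleting all of $J=S^*\cap\Omega$ would give an inverse $G_*$ with $\|G_*\|\le1/t$, and so $\|G_*\|_q\le2/t$. Entrywise,

$$G-G_*\le\sum_{v\in J}Ge_ve_v^TG/G_{vv}. \tag{3.3}$$

To see this, let $u$ be a column of the right side minus the left. Then $u\ge0$ on $J$, and $(H[\Omega]+tI)u$ vanishes outside $J$. Since $H[\Omega\setminus J]+tI$ is a Stieltjes matrix, $u\ge0$ everywhere.

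Multiply (3.3) by $G^{q-1}$, take traces, and use Hölder's inequality:

$$\sum_{v\in J}s_v\ge\Big(1-\frac2{t\|G\|_q}\Big)\operatorname{tr}G^q .$$

As long as $t\|G\|_q>4$, each deletion therefore multiplies $\operatorname{tr}G^q$ by at most $1-1/(4k)$. Deletions never increase this trace. Since $8/e<4$, step (a) ends with $t\|G\|_q\le4$. Step (b) then preserves definiteness and at most doubles each eigenvalue of $G$, so (3.2) persists.

It remains to estimate the scores. With $z=G\mathbf 1>0$, the identity

$$x^TG^{-1}x=\sum_{v<w}|H_{vw}|\,z_vz_w\Big(\frac{x_v}{z_v}-\frac{x_w}{z_w}\Big)^2+\sum_v\frac{x_v^2}{z_v}$$

gives a factorization $G^{-1}=F^TF$. By Theorem 1.2, $F$ has $O(n)$ nonzeros. Thus

$$s_v=\|G^{(q+1)/2}e_v\|^2\big/\|FGe_v\|^2 .$$

As in [SpSr11], multiply both matrices on the left by fresh Gaussian matrices with $O(\log n)$ rows. After scaling, this gives all the squared norms within ten percent, with probability at least $1-n^{-2}$. It takes $O(q\log n)$ solves, and there are at most $n$ deletions. □

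Suppose that $\epsilon$ is less than the least positive eigenvalue of $H$. Applying the theorem to $(H-\epsilon I)/2$, with tolerance $\epsilon/4$, gives $H[V\setminus S]\succ\frac\epsilon2I$. Forming the Schur complement on $S$ takes $|S|$ more Stieltjes solves. That small dense matrix determines the inertia of $H$. Each system $Hx=f$ then costs two Stieltjes solves and one dense solve of order $|S|$. Stieltjes systems can be solved to high accuracy in nearly linear time [AJSS19, Theorem 2].

## 4. Examples and comparisons

The examples below are analytic; no numerical experiments are reported. In each, $L$ is the Laplacian of a graph with unit conductances.

The first shows why a scalar shift cannot replace $D$. Take a star on $n$ vertices, with $A=I+L$ and $B=I$. The eigenvalues are $1$, then $2$ with multiplicity $n-2$, and $n+1$. For $\sigma=2-\zeta$ with small $\zeta>0$, we have $p=1$. If $D=tI$ makes $M$ positive definite, then $t>1-\zeta$, and $n-2$ eigenvalues of $M^{-1}D$ equal $t/(t+\zeta)>1-\zeta$. Small changes in the entries spread them into a cluster of distinct eigenvalues. By contrast, one large diagonal entry at the center makes $H$ positive definite.

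The second shows that (1.2) and (1.3) have the right order.

**THEOREM 4.1.** *There is $c>0$ with the following property. For $p\ge1$ and $r\ge2$, let $H=L-r^{-2}I$ on $p$ disjoint copies of the $r\times r$ grid, so that $n=pr^2$. Then $H$ has exactly $p$ nonpositive eigenvalues. At least $cp\ln(n/p)$ deletions are needed to make it positive definite. Every nonnegative diagonal $D$ with $M=H+D\succ0$ has*

$$\sum_j\mu_j(M^{-1}D)\ge cp\ln(n/p).$$

*Proof.* The second Laplacian eigenvalue of a grid is at least $4/r^2$, which gives the count.

Suppose that deleting a set $S$ of $k$ vertices from one copy makes that block positive definite. Necessarily $k\ge1$. With $d$ the grid distance, put

$$f_w(v)=\min\{1,\;2\ln(1+d(v,w))/\ln r\},\qquad f=\min_{w\in S}f_w .$$

There are $O(i+1)$ edges between distances $i$ and $i+1$ from $w$. Hence $f_w^TLf_w=O(1/\ln r)$ and $f^TLf=O(k/\ln r)$. The function $f$ vanishes on $S$, and equals one except at $O(kr)$ vertices. Therefore

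$$0\le f^THf\le O(k/\ln r)-1+O(k/r),$$

and $k$ is at least a constant times $\ln r$. Summing over the copies proves the bound on deletions. The last assertion follows from Lemma 2.6, after decreasing $c$, since $\tau\ge\mu_1\ge1$ gives $\lceil2\tau\rceil\le3\tau$. □

Thus $p/j$ in (2.1) cannot be replaced by a function of $j/p$ that is $o(p/j)$.

Sparsity alone does not suffice. On the $r\times r\times r$ grid, $H=L-r^{-2}I$ has one nonpositive eigenvalue. Testing with the indicator of the remaining vertices shows that $k$ deletions can succeed only if $6k\ge(n-k)/r^2$. Hence $k\ge n^{1/3}/7$. On the complete graph, $H=I-(2/n)\mathbf 1\mathbf 1^T$ has one nonpositive eigenvalue and requires more than $n/2$ deletions. By Lemma 2.6, no bound of the form (2.1) with a fixed constant holds in either family. In particular, a minor-closed class of graphs admits such a bound if and only if it is not the class of all graphs.

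We finally compare these results with earlier ones. Biswal, Lee and Rao [BiLR10] and Kelner, Lee, Price and Teng [KLPT11] use the crossings of paths to prove *upper* bounds on Laplacian eigenvalues. For unweighted minor-free graphs of bounded degree, the latter obtain $\lambda_k=O(k/n)$. Lee, Oveis Gharan and Trevisan [LeOT14] convert many small eigenvalues into many localized test functions. Theorem 2.1 is a *lower* bound on the eigenvalues of a pencil, with arbitrary weights and degrees. The star shows that no such bound holds for the given mass matrix. The additional steps are to use the meeting points of the paths as a new mass, which satisfies (2.2), and to make that mass consistent with its own lowest eigenvector.

It is classical that two-dimensional topology limits exact multiplicities. Cheng [Chen76] proved this for surfaces, and Colin de Verdière [Coli90] for the second eigenvalue of a graph under a nondegeneracy condition. Such statements do not control nearly equal eigenvalues, which are what slow an iteration. Theorem 2.1 supplies that control after a change of the diagonal.

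The selection of a positive definite principal submatrix has been studied as an optimization problem in [CHBP18], and for adjacency spectra in [SAPV15]. Those results measure a computed set against the best one. Theorem 2.7 bounds the best one in terms of the inertia and the order alone. For $p=1$, recursive use of separators as in [LiRT79] gives a set of order $\sqrt n$. For planar Z-matrices the true worst-case order is $\log n$.
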